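# One-to-One Delegated Fair Division and Balanced Allocations for Gross Substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the delegated fair division model of Deligkas, Fasoulakis, Ioannidis, Mancho and Markakis, indivisible goods reach agents through equally sized centers, and the allocation should be envy-free up to one good (EF1) at both levels. They leave open the case where each agent is entitled to one good, and relate it to balanced EF1 allocations for matching valuations. We settle both problems for every number of centers. If centers have bundle-based valuations and there are at most as many goods as agents, some allocation is EF1 at both levels.

We derive this from a theorem on classic fair division. Any number of parties with gross substitutes valuations admit a balanced allocation of any number of items that is EF1 for goods, EF1 for chores, and EF[1,1] without monotonicity. For heterogeneous valuations in this class, existence was known in general only when the number of parties is a prime power. Our proofs establish existence and do not give an efficient algorithm.

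## 1 Introduction

Resources often reach their recipients through intermediaries, as when a charity supplies food banks or a university equips its departments. Deligkas et al. [6] model this with $k$ centers, each representing $n$ agents and caring about their total welfare. They seek allocations that are EF1 among the centers and among all agents, and obtain them under restrictions such as binary values or a common ranking within each center.

For unrestricted preferences, they single out the *one-to-one* case, where there are $kn$ goods and every agent receives one. Fairness among agents is then automatic. However, every center must receive exactly $n$ goods, and it values a set by a maximum-weight matching to its agents. We therefore need an EF1 allocation that is *balanced*, for valuations that are not additive.

The standard algorithms do not provide this. Round Robin is balanced, but its EF1 guarantee relies on additivity. Envy-cycle elimination [14] handles all monotone valuations, but does not control sizes. Whether balanced EF1 allocations exist for all monotone valuations is open [5], and the smallest unresolved number of parties is six.

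### 1.1 Contribution

Our main result, Theorem 1 in Section 4, gives balanced allocations for **any number of parties with gross substitutes valuations** and any number of items. This class contains additive valuations, matching valuations and weighted matroid rank functions. The allocation is EF1 for goods and for chores. Without monotonicity it is EF[1,1], meaning that envy disappears after deleting at most one item from each of the two bundles.

In Section 5 we return to delegation. For bundle-based centers and at most $kn$ goods, we obtain an allocation that is EF1 among the centers and gives every agent at most one good (Theorem 7). This resolves the bundle-based one-to-one case and the existence question for matching valuations, both raised in [6, Section 6]. We do not settle the bundle-based problem with more than $kn$ goods.

Our technique is based on prices. Section 3 shows that maximizing weighted welfare over complete one-to-one allocations cannot succeed. We instead let each center buy one item fewer than its share, and call prices *safe* if no item is wanted by two centers. We show that, after a small perturbation, safe prices exist for all weights on the centers and can be chosen continuously. A fixed point then nearly equalizes the spending of the centers, and the unsold items complete their shares.

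### 1.2 Related work

The closest work is by Cookson, de Raaij, Dupré la Tour and Shah [5]. They prove that balanced EF[1,1] allocations exist for arbitrary valuations when the valuations are identical or the number of parties is a prime power. This extends the two-party result for monotone valuations in [12]. Their paper lists the remaining case as open. (It also links to an online addendum, which we have not consulted.)

Our rounding step appears in [5]: use sets that are one item short, drawn from disjoint pools and padded with a dummy, and join two sets that differ by one exchange. They find the pools by equivariant topology, which is the source of the prime-power restriction. Our contribution is to find them through safe prices, for every number of parties.

For any number of parties with monotone subadditive valuations, balanced $\frac12$-EF1 allocations exist [2]. For additive valuations, balanced EF1 has been combined with efficiency by Kawase and Mahara [11] in special cases, and by Cookson, Shah and Verma in general (see [5, Section 1.4]).

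Several of our tools have a history. Certifying EF1 by prices is due to Barman, Krishnamurthy and Vaish [3]. Fixed-point arguments over efficient allocations go back at least to Varian [19], and were combined with welfare weights and perturbations for indivisible items in [10, 16]. The closure of safe prices under minima parallels the lattice property of Walrasian prices [8]. Hsu et al. [9] use genericity to bound overdemand at equilibrium prices. The first step of Lemma 4 is analogous to the relation between tropical independence and nonsingular minors [1].

Finally, EF1 among groups with matching valuations was introduced in [4], without balancedness. Other models that combine individual and group envy are studied in [15, 18].

## 2 Model and preliminaries

We follow the model of [6]. There is a set $M$ of $m$ goods and there are centers $C_1,\dots,C_k$. Center $C_j$ represents a set $N_j$ of $n$ agents. Agent $a$ has a monotone valuation $v_a$ with $v_a(\emptyset)=0$. An *allocation* partitions all of $M$ into bundles $A_a$, one per agent. The *bundling* of $C_j$ is $B_j=(A_a)_{a\in N_j}$.

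The *bundle-based potential value* of $B_j$ to center $C_i$ is
$$v_{C_i}(B_j)=\max_{\pi}\sum_{a\in N_i}v_a(A_{\pi(a)}),$$
where $\pi$ ranges over bijections $N_i\to N_j$. Under *bundle-based potential* valuations, a center evaluates every bundling this way. Under *bundle-based realized* valuations, it evaluates its own bundling by the actual welfare $\sum_{a\in N_i}v_a(A_a)$ instead. Under *item-based potential* valuations, it evaluates every bundling by the best redistribution of its goods among $N_i$.

We write $S-e+f$ for $(S\setminus\{e\})\cup\{f\}$, and $p(S)=\sum_{e\in S}p_e$ for a vector $p$.

### 2.1 Envy-based fairness concepts

An allocation is *EF1 for the centers* if the envy of any center towards another can be eliminated by deleting at most one good from the latter's bundling. It is *inter-EF1* if the corresponding condition holds for all pairs of agents, and *intra-EF1* if it holds for pairs within a center. *Inter-EFX* requires that deleting any good from the other agent's bundle suffices. As in [6], $\frac{F_1}{F_2}$ denotes $F_1$ for the centers together with $F_2$ for the agents.

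We also use the classic setting, in which $k$ parties have valuations $u_1,\dots,u_k:2^M\to\mathbb R$. We continue to call these parties centers.

**Definition 1.** A partition $(G_1,\dots,G_k)$ of $M$ is *balanced* if the sizes of its parts differ by at most one. It is *EF[1,1]* if, for all $i,j$, the inequality $u_i(G_i)\ge u_i(G_j)$ holds after deleting at most one item from each of $G_i$ and $G_j$. For goods (nondecreasing valuations), *EF1* allows a deletion only from $G_j$. For chores (nonincreasing valuations), it allows a deletion only from $G_i$.

### 2.2 Gross substitutes

**Definition 2.** A function $u:2^M\to\mathbb R$ is *gross substitutes*, or $\mathrm M^\natural$-concave, if for all $S,T\subseteq M$ and $e\in S\setminus T$, either
$$u(S)+u(T)\le u(S-e)+u(T+e),$$
or there is $f\in T\setminus S$ with
$$u(S)+u(T)\le u(S-e+f)+u(T+e-f).\tag{1}$$

For monotone functions this is equivalent to the usual definition in terms of demand [7]. We use two known facts.

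**Fact 1 [17].** Let $u$ be gross substitutes and let $S,T\subseteq M$.

1. If $|S|\le|T|$ and $e\in S\setminus T$, then (1) holds for some $f\in T\setminus S$.
2. If $|S|<|T|$, then $u(S)+u(T)\le u(S+f)+u(T-f)$ for some $f\in T\setminus S$.

**Fact 2 [13].** If some agents have monotone gross substitutes valuations, the maximum welfare obtainable by dividing $S$ among them is a gross substitutes function of $S$. In particular, every *matching valuation* is gross substitutes. Such a valuation maps $S$ to the maximum weight of a matching between $S$ and a fixed set of agents, under nonnegative edge weights.

## 3 Warm up: Why some goods must be set aside

A natural plan is to give each center a positive weight, maximize weighted welfare, and adjust the weights until the outcome is fair. This fails even for two centers.

**Example 1.** There are two centers with three agents each, and goods $g_1,\dots,g_6$ with indices modulo 6. Agent $t$ of $C_1$ values $g_{2t-1}$ at 2 and $g_{2t}$ at 1. Agent $t$ of $C_2$ values $g_{2t}$ at 1 and $g_{2t+1}$ at 2. All other values are 0.

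Consider a one-to-one allocation in which $C_1$ holds $x$ odd-indexed goods. The welfare of $C_1$ is at most $3+x$, and that of $C_2$ is at most $6-x$. Both bounds are attained only if every agent values her good positively. The positively valued pairs form a cycle, so exactly two allocations do this, with $x=0$ and $x=3$.

The bounds are linear in $x$, so under positive weights only these two allocations can be optimal. In each of them, one center has value 3 and values the other bundling at 4 after any deletion. Neither is EF1.

Giving $\{g_1,g_2,g_3\}$ to $C_1$ and the rest to $C_2$, and matching optimally within each center, is EF1. It necessarily leaves someone with a worthless good.

The difficulty is that a small change in the weights can move many goods at once. With goods in reserve, the centers can instead change their holdings one item at a time and independently of each other.

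## 4 Balanced allocations via safe prices: Centers with gross substitutes valuations

In this section we prove our main theorem.

**Theorem 1.** *Let $k\ge1$ and let $u_1,\dots,u_k:2^M\to\mathbb R$ be gross substitutes, not necessarily monotone. There are a balanced partition $(G_1,\dots,G_k)$ of $M$ and subsets $G_j^+,G_j^-\subseteq G_j$, each omitting at most one item of $G_j$, such that*
$$u_i(G_i^+)\ge u_i(G_j^-)\qquad\text{for all }i,j.$$
*In particular, the partition is EF[1,1]. It is EF1 if the valuations are all nondecreasing or all nonincreasing.*

The case $k=1$ is trivial. If $m\le k$, give each center at most one item and take $G_j^+=G_j^-=\emptyset$. From now on, assume $m>k\ge2$.

### 4.1 Lots, demands, and safe prices

Let
$$q=\lceil m/k\rceil,\qquad r=q-1,\qquad s=kq-m.$$
A balanced partition has $s$ parts of size $q-1$ and $k-s$ parts of size $q$.

If $s=0$, let $E=M$. Otherwise, let $E=M\cup\{d\}$, where $d$ is a dummy. Each real item $e$ has *supply* $\sigma_e=1$, and the dummy has supply $\sigma_d=s$. Thus
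$$1\le\sigma_e<k\quad\text{for all }e\in E,\qquad\sum_{e\in E}\sigma_e=kr+k.\tag{2}$$
A *lot* is an $r$-element subset of $E$. For a lot $S$, put $\nu_j(S)=u_j(S\cap M)$.

**Lemma 2.** *For every $j$, all lots $S,T$, and every $e\in S\setminus T$, there is $f\in T\setminus S$ with*
$$\nu_j(S)+\nu_j(T)\le\nu_j(S-e+f)+\nu_j(T+e-f).$$

The short proof is in Appendix A.

Let $\Delta=\{w\in\mathbb R_{\ge0}^k:\sum_jw_j=1\}$ be the set of weight vectors. Fix a perturbation $\xi=(\xi_1,\dots,\xi_k)$ with $\xi_j\in\mathbb R^E$, to be chosen later. Given $w\in\Delta$, write
$$\varphi_j(S)=w_j\nu_j(S)+\xi_j(S).$$
Lemma 2 also holds for $\varphi_j$, because $w_j\ge0$ and the additive terms cancel.

**Definition 3 (Safe prices).** Given $w\in\Delta$ and prices $p\in\mathbb R^E$, center $j$ *demands* the lots maximizing $\varphi_j(S)-p(S)$. It *wants* an element if that element belongs to some lot it demands. An element $e$ is *contested* if more than $\sigma_e$ centers want it. The vector $p$ is *safe for $w$* if no element is contested.

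Prices may be negative, and an unwanted item need not have price zero. At safe prices, centers can choose among their demanded lots independently without ever claiming the same real item.

**Lemma 3.** *Fix $w\in\Delta$.*

*(a) If $j$ demands both $S$ and $T$ at $p$, and $e\in S\setminus T$, then for some $f\in T\setminus S$ it also demands $S-e+f$ and $T+e-f$.*

*(b) If $p\le p'$, $p_e=p'_e$, and $j$ wants $e$ at $p$, then $j$ wants $e$ at $p'$.*

*(c) Safety is preserved by adding the same constant to all prices, and by taking the coordinatewise minimum of two safe vectors.*

*Proof.* For (a), apply Lemma 2 to $\varphi_j$. The two new lots have the same total price as $S$ and $T$, and at least the same total value. Since $S$ and $T$ are optimal, both new lots are optimal.

For (b), let $S\ni e$ be demanded at $p$ and let $T$ be demanded at $p'$. We may assume $e\notin T$. With $f$ given by Lemma 2,
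$$\varphi_j(T+e-f)-\varphi_j(T)\ \ge\ \varphi_j(S)-\varphi_j(S-e+f)\ \ge\ p_e-p_f\ \ge\ p'_e-p'_f,$$
where the second inequality uses the optimality of $S$ at $p$. Hence $T+e-f$ is demanded at $p'$.

For (c), adding a constant changes no demand, since all lots have the same size. Now let $p=\min(p',p'')$ with $p'$ and $p''$ safe, and fix $e$. Without loss of generality, $p_e=p'_e$. By (b), every center that wants $e$ at $p$ also wants it at $p'$. So $e$ is not contested at $p$. ∎

### 4.2 A continuous choice of safe prices

The $k$ spare units in (2) ensure that one perturbation gives safe prices for all weights.

**Lemma 4.** *For every $\xi$ outside a finite union of proper affine subspaces of $\mathbb R^{k|E|}$, every $w\in\Delta$ has a safe price vector.*

*Proof.* Suppose that, for a given $\xi$, some $w$ has no safe price vector. We first find prices at which every element is contested. We then show that this imposes too many equations on $\xi$.

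*Step 1.* Choose $K$ such that $K/|E|^2>\varphi_j(S)-\varphi_j(T)$ for all centers $j$ and lots $S,T$. For each $e\in E$, let $F_e$ be the set of probability vectors $x$ on $E$ such that $e$ is contested at prices $-Kx$. This set is closed, because being demanded is defined by finitely many weak inequalities.

We claim that every $x$ lies in some $F_e$ with $x_e>0$. Some element is contested at $-Kx$, so this is clear if all coordinates of $x$ are positive.

Otherwise, the coordinates range from $0$ to at least $1/|E|$. In sorted order, two consecutive coordinates therefore differ by at least $1/|E|^2$. Let $H$ be the nonempty set of elements above this gap. They have positive coordinates, and they are cheaper than all other elements by at least $K/|E|^2$. By the choice of $K$, no demanded lot contains an element outside $H$ while omitting an element of $H$. There are two cases.

- If $|H|\ge r$, all demanded lots lie in $H$, so the contested element belongs to $H$.
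- If $|H|<r$, all demanded lots contain $H$. Each element of $H$ is then wanted by all $k$ centers, and is contested by (2).

This proves the claim. By the Knaster–Kuratowski–Mazurkiewicz lemma, the sets $F_e$ have a common point. Hence there is a vector $p$ at which every element is contested.

*Step 2.* For each center $j$, fix a lot $S_j$ demanded at $p$, and let $W_j\supseteq S_j$ be the set of elements it wants. By (2),
$$\sum_j|W_j\setminus S_j|\ \ge\ \sum_{e\in E}(\sigma_e+1)-kr\ =\ |E|+k.$$
For each $e\in W_j\setminus S_j$, Lemma 3(a) gives $f=f(j,e)\in S_j$ such that $S_j+e-f$ is also demanded. Indifference between these two lots means that
$$\xi_{je}=\xi_{jf}+p_e-p_f+w_j\bigl(\nu_j(S_j)-\nu_j(S_j+e-f)\bigr).\tag{3}$$

There are finitely many possibilities for the sets $S_j,W_j$ and the elements $f(j,e)$. Fix one. Equations (3) express at least $|E|+k$ coordinates of $\xi$ as linear functions of its remaining coordinates, of $p$, and of $w$. Here $p$ has $|E|$ degrees of freedom and $w$ has $k-1$. Thus $\xi$ lies in a fixed affine subspace of dimension at most
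$$k|E|-(|E|+k)+|E|+(k-1)=k|E|-1.$$
The lemma follows. ∎

Call $\xi$ *generic* if it avoids these subspaces. Generic perturbations exist arbitrarily close to zero.

When $s>0$, we also need to control the price of the dummy. Define the *reservation price* of center $j$ by
$$\rho_j=\max_{S\ni d}\bigl(\varphi_j(S)-p(S-d)\bigr)-\max_{S\not\ni d}\bigl(\varphi_j(S)-p(S)\bigr),$$
where both maxima range over lots. It depends continuously on $w$ and the prices of real items, and does not depend on $p_d$. Center $j$ wants $d$ exactly when $p_d\le\rho_j$. Let $\rho^*$ be the $(s+1)$-th largest of $\rho_1,\dots,\rho_k$. Then $d$ is uncontested exactly when $p_d>\rho^*$.

**Lemma 5.** *Let $\xi$ be generic and let $\delta>0$. There is a continuous map $P:\Delta\to\mathbb R^E$ such that $P(w)$ is safe for $w$, for every $w$. If $s>0$, we may also require $P_d(w)\le\rho^*+\delta$, where $\rho^*$ is evaluated at $(w,P(w))$.*

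*Proof.* For fixed $p$, the set of weights for which $p$ is safe is open in $\Delta$. By Lemma 4 and compactness, there are vectors $p^{(1)},\dots,p^{(L)}$ and an open cover $O_1,\dots,O_L$ of $\Delta$ such that $p^{(t)}$ is safe throughout $O_t$.

Take a partition of unity: continuous functions $\psi_t\ge0$ with $\sum_t\psi_t=1$ and $\psi_t=0$ outside $O_t$. Choose $K>2L\max_{t,e}|p_e^{(t)}|$ and define
$$P_e(w)=\min_{1\le t\le L}\bigl(p_e^{(t)}-K\psi_t(w)\bigr).$$
This map is continuous. At every $w$, some $\psi_t(w)$ is at least $1/L$, so an index with $\psi_t(w)=0$ never attains the minimum. Thus $P(w)$ is a coordinatewise minimum of shifted vectors that are all safe for $w$. By Lemma 3(c), it is safe.

If $s>0$, replace $P_d(w)$ by $\min\{P_d(w),\rho^*+\delta\}$. This preserves continuity and leaves $\rho^*$ unchanged. The dummy remains uncontested because its price still exceeds $\rho^*$. Real items remain uncontested by Lemma 3(b). ∎

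### 4.3 Equalizing the spending

We now fix the constants. Let $V\ge0$ be the largest of the differences $\nu_j(S)-\nu_j(T)$ over all centers $j$ and lots $S,T$. Choose $\eta>0$ such that $3\eta$ is smaller than every positive difference of this form. Put
$$\omega=\frac{\eta}{2k(V+\eta)},\qquad\delta=\eta\omega\le\frac{\eta}{2k}.$$
Choose a generic $\xi$ with $|\xi_j(S)-\xi_j(T)|\le\delta$ for all $j,S,T$, and take $P$ from Lemma 5.

Whenever center $j$ demands $S$ at weights $w$ and prices $p$, every lot $T$ satisfies
$$w_j\bigl(\nu_j(T)-\nu_j(S)\bigr)\le p(T)-p(S)+\delta.\tag{4}$$
This bounds envy in terms of spending, provided $w_j$ is not too small. The term $\eta w_j$ in the next lemma keeps the weights away from zero.

**Lemma 6.** *There are $w\in\Delta$ and $\ell\in\mathbb R$ such that, at prices $p=P(w)$, every center $j$ has $w_j\ge\omega$ and demands lots $S_j^-,S_j^+$ with*
$$p(S_j^-)\le\ell-\eta w_j\le p(S_j^+).$$

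*Proof.* For $w\in\Delta$ and $p=P(w)$, let $I_j(w)$ be the convex hull of
$$\{\,p(S)+\eta w_j:\ j\text{ demands }S\text{ at }(w,p)\,\}.$$
All these intervals lie in a common interval $[-Q,Q]$. The correspondence $I_j$ has a closed graph. Indeed, along a convergent sequence of weights we may pass to a subsequence on which the two lots defining the endpoints are fixed. Both remain demanded in the limit, since $P$ is continuous.

On $\Delta\times[-Q,Q]^k$, consider the correspondence
$$(w,z)\ \longmapsto\ \Bigl(\operatorname*{arg\,min}_{w'\in\Delta}\ \sum_jw'_jz_j\Bigr)\times\prod_jI_j(w).$$
It has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point $(w,z)$. Let $p=P(w)$ and $\ell=\min_jz_j$. Then $z_j\in I_j(w)$ for every $j$, and $z_j=\ell$ whenever $w_j>0$.

Take $i$ with $w_i\ge1/k$. Since $\ell=z_i\in I_i(w)$, there is a lot $T$ with $p(T)\le\ell-\eta/k$. Any center $j$ has $z_j\ge\ell$, so it demands a lot $S$ with $p(S)\ge\ell-\eta w_j$. By (4),
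$$-w_jV\ \le\ \eta w_j-\frac{\eta}{k}+\delta\ \le\ \eta w_j-\frac{\eta}{2k}.$$
Hence $w_j\ge\omega>0$. It follows that $\ell=z_j\in I_j(w)$ for every $j$, as required. ∎

*Proof of Theorem 1.* Take $w,\ell,p$ and the lots $S_j^\pm$ from Lemma 6.

*Choosing the smaller shares.* If $s=0$, let $J=\emptyset$. Otherwise, let $J$ consist of $s$ centers with the largest reservation prices. A center $j\notin J$ does not want $d$, since $\rho_j\le\rho^*<p_d$.

For $j\notin J$, put $p^j=p$. For $j\in J$, obtain $p^j$ from $p$ by replacing $p_d$ with $\min\{p_d,\rho_j\}$. Then $j$ wants $d$ at $p^j$. The price has fallen by at most $\delta$, because $\rho_j\ge\rho^*\ge p_d-\delta$. Thus every center $j$ and lot $S$ satisfy
$$p(S)-\delta\le p^j(S)\le p(S).\tag{5}$$

The lots $S_j^\pm$ are still demanded at $p^j$ and have unchanged prices. To see this, suppose $p^j\ne p$. Then $p_d>\rho_j$, so $S_j^\pm$ are optimal lots that avoid $d$. At dummy price $\rho_j$, they tie with the best lots containing $d$.

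*Choosing two neighboring lots.* By Lemma 3(a), any two lots demanded at $p^j$ are joined by a sequence of demanded lots, where each step exchanges one element and all common elements are retained.

For $j\notin J$, take such a sequence from $S_j^-$ to $S_j^+$. For $j\in J$, Lemma 3(a) turns each of $S_j^-$ and $S_j^+$ into a demanded lot containing $d$, using at most one exchange. Joining those two lots gives a sequence from $S_j^-$ to $S_j^+$ in which every consecutive pair has a member containing $d$. We allow repetitions, so that every sequence has at least two terms.

Each sequence starts at price at most $\ell-\eta w_j$ and ends at price at least $\ell-\eta w_j$. It therefore has consecutive terms $Y_j,X_j$ with
$$p^j(Y_j)\le\ell-\eta w_j\le p^j(X_j).\tag{6}$$
Moreover, $|X_j\cup Y_j|\le q$, and this union contains the dummy exactly when $j\in J$.

*Comparing the lots.* For all $i,j$, (5) and (6) give $p^i(Y_j)\le p^j(Y_j)+\delta\le\ell+\delta$. Center $i$ demands $X_i$ at $p^i$, so (4) and (6) yield
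$$w_i\bigl(\nu_i(Y_j)-\nu_i(X_i)\bigr)\le(\ell+\delta)-(\ell-\eta w_i)+\delta=\eta w_i+2\eta\omega\le3\eta w_i.$$
Since $w_i>0$, the choice of $\eta$ implies
$$\nu_i(X_i)\ge\nu_i(Y_j)\qquad\text{for all }i,j.\tag{7}$$

*Completing the partition.* By Lemma 3(b), center $j$ wants every real item of $X_j\cup Y_j$ at the safe prices $p$. The sets $(X_j\cup Y_j)\cap M$ are therefore pairwise disjoint. Their sizes are at most $q-1$ for $j\in J$ and at most $q$ otherwise. These bounds sum to $kq-s=m$. Distributing the remaining items gives a balanced partition with
$$G_j\supseteq(X_j\cup Y_j)\cap M,\qquad|G_j|=\begin{cases}q-1,&j\in J,\\ q,&j\notin J.\end{cases}$$

Set $G_j^+=X_j\cap M$ and $G_j^-=Y_j\cap M$. These sets have $q-1$ items if $j\notin J$, and at least $q-2$ items if $j\in J$. Each thus omits at most one item of $G_j$, and (7) is the required inequality.

Finally, for goods we have $u_i(G_i)\ge u_i(G_i^+)\ge u_i(G_j^-)$, and for chores we have $u_i(G_i^+)\ge u_i(G_j^-)\ge u_i(G_j)$. In both cases the partition is EF1. ∎

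**Remark 1.** The conclusion only compares values assigned by the same center. It therefore also holds for nondecreasing transformations of gross substitutes valuations, such as matching valuations capped by a budget.

## 5 Fairness at both levels

We can now settle the one-to-one problem, with no restriction on how agents value individual goods.

**Theorem 7.** *Consider any number $k$ of centers with $n$ agents each, monotone agent valuations, and $m\le kn$ goods. There is an allocation that gives every agent at most one good and is $\frac{\text{EF1}}{\text{inter-EFX}}$, and hence $\frac{\text{EF1}}{\text{inter-EF1}}$, under both bundle-based realized and bundle-based potential valuations.*

*Proof.* Let $u_j(S)$ be the maximum weight of a matching between $N_j$ and $S$, where edge $(a,g)$ has weight $v_a(\{g\})$. This function is monotone, and it is gross substitutes by Fact 2. Theorem 1 gives a balanced EF1 partition $(G_1,\dots,G_k)$, with $|G_j|\le n$ for every $j$.

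The bipartite graph is complete and its weights are nonnegative. Hence some maximum-weight matching between $N_j$ and $G_j$ covers $G_j$. Allocate $G_j$ according to this matching. Every agent holds at most one good, so the allocation is inter-EFX.

Both the realized and the potential value of $C_i$ for its own bundling equal $u_i(G_i)$. Its value for $B_j$ is $u_i(G_j)$, and becomes $u_i(G_j-g)$ after deleting $g$. Thus EF1 of the partition is exactly EF1 for the centers. ∎

The guarantee for the centers cannot be strengthened to EFX. The counterexample to $\frac{\text{EFX}}{\text{inter-EF1}}$ in [6, Section 4.1] has four goods and four agents.

For item-based centers and any number of goods, Theorem 1 can be inserted into the two-step construction of [6, Section 3].

**Corollary 8.** *Suppose the centers are equally sized and have item-based potential valuations, and the agents have monotone gross substitutes valuations. For any number of goods, there is an $\frac{\text{EF1}}{\text{intra-EF1}}$ allocation in which the bundle sizes of all agents differ by at most one.*

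*Proof.* By Fact 2, the centers have monotone gross substitutes valuations. Apply Theorem 1 to the centers, and then to the agents within each center. The second step does not change the item-based potential values. Each center receives $q-1$ or $q$ goods, where $q=\lceil m/k\rceil$. Each agent therefore receives between $\lfloor(q-1)/n\rfloor$ and $\lceil q/n\rceil$ goods, and these numbers differ by one. ∎

## 6 Discussion

We have shown that balancedness and EF1 are compatible for any number of parties with monotone gross substitutes valuations, and that one-to-one delegation with bundle-based centers always has a fair solution. Three questions are left open here.

1. **More goods than agents.** Does a complete $\frac{\text{EF1}}{\text{inter-EF1}}$ allocation exist for bundle-based centers and additive agents when $m>kn$? In our construction, the good that completes a center's share may be worthless to the agent who receives it. This is harmless when bundles are singletons, but can violate inter-EF1 for larger bundles.

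2. **Computation.** Our proof uses the Knaster–Kuratowski–Mazurkiewicz lemma and Kakutani's theorem. We do not know a polynomial-time algorithm, even for matching valuations.

3. **Beyond gross substitutes.** The continuous choice of safe prices rests on Lemma 3(b), which is a substitutes property. Balanced EF1 for arbitrary monotone valuations and any number of parties appears to need a further idea.

## A Missing proof from Section 4

*Proof of Lemma 2.* Put $S'=S\cap M$ and $T'=T\cap M$. There are three cases.

- Suppose $e=d$. Then $|S'|<|T'|$, and Fact 1(2) gives $f\in T'\setminus S'$ with $u_j(S')+u_j(T')\le u_j(S'+f)+u_j(T'-f)$. This is the required inequality.
- Suppose $e$ is a real item and $d\in T\setminus S$. Apply Definition 2 to $S',T'$ and $e$. Its first alternative is the required inequality with $f=d$, and its second is the required inequality with a real item $f$.
- In every other case, including when there is no dummy, $e$ is a real item and $|S'|\le|T'|$. Fact 1(1) gives the required $f$. ∎
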